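# Single-Link Agglomerative 2-3 Hierarchical Clustering in Quadratic Time and Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chelcea, Bertrand and Trousse (2005) showed that Agglomerative 2-3 Hierarchical Clustering (2-3 AHC) of $n$ objects, with their extension of the single link, takes $O(n^2\log n)$ time and quadratic memory. We compute the same weakly indexed 2-3 hierarchy, with the same rule for ties, in $O(n^2)$ time and $O(n)$ working memory, for any proper dissimilarity whose values can be read in constant time. This running time is optimal. For distinct points of a Euclidean space, in the real RAM model, we go below the quadratic bound: $O(n\log^2 n)$ time and $O(n)$ memory in the plane, and $O(n^{2-2/(\lceil d/2\rceil+1)+\varepsilon})$ time in every fixed dimension $d\ge3$. Equal dissimilarities are allowed throughout.

## 1 Motivations

The 2-3 hierarchies of Bertrand (2002, 2008) allow clusters to overlap while keeping their number linear. Bertrand's agglomerative algorithm takes $O(n^3)$ time. For an extension of the single link, Chelcea et al. (2005) obtained $O(n^2\log n)$ by keeping the pairs of candidate clusters in an ordered tree. We know of no better bound stated for this problem.

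General tools give a partial improvement. The quadtree of Eppstein (2000) maintains a closest pair in $O(n)$ time per update. It can replace the ordered tree, which removes the logarithm but keeps the quadratic memory, and we regard this as the result to beat. The closest pair structure of Chan (2020) has linear size, but it makes $O(n)$ amortized link evaluations per update. Without a stored table, a direct evaluation of the link between $X$ and $Y$ costs $|X||Y|$.

The classical single link needs only $O(n^2)$ time and $O(n)$ memory (Sibson (1973)), and it can be read off a minimum spanning tree (Gower and Ross (1969)). Two obstacles prevent the same approach for the 2-3 AHC. Its levels need not be lengths of tree edges. Its clusters also depend on the order in which ties are resolved, an order that the fast classical algorithms are free to choose (cf. Müllner (2011)).

Our main idea is that the table of links need not be stored. When tied pairs are examined in the prescribed order, one record per merge certifies all the failed tests that preceded it, and no entry of the dissimilarity has to be tested again.

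Section 2 recalls the 2-3 AHC. Section 3 derives the new algorithm and proves that it performs the same merges. Section 4 establishes the bounds for arbitrary dissimilarities (Theorem 4.3) and for Euclidean data (Theorem 4.6), and Section 5 concludes.

## 2 The 2-3 hierarchies and the 2-3 AHC algorithm

Let $E=\{1,\dots,n\}$ with $n\ge2$. Let $\delta$ be a *proper dissimilarity* on $E$: it is symmetric, $\delta(x,x)=0$, and $\delta(x,y)>0$ for $x\neq y$.

### 2.1 2-3 Hierarchies

Consider a collection of nonempty subsets of $E$, called *clusters*. Two clusters are *noncomparable* if neither contains the other, and they *properly intersect* if in addition they meet. The collection is a *2-3 hierarchy* if it contains $E$ and the singletons, is closed under nonempty intersections, and has no cluster that properly intersects two others. The *successors* of a cluster $A$ are the clusters that are maximal among those strictly contained in $A$, and $A$ is a *predecessor* of each of them.

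During the construction, we call the maximal clusters *blocks*. A successor of a block $B$ is *free* if it is disjoint from the other successors of $B$, and $F(B)$ denotes the set of free successors. The *candidates* are the blocks and their free successors. A pair of candidates is *eligible* if they are noncomparable and at least one is a block.

### 2.2 The reference algorithm

Chelcea et al. (2005) use the link
$$\mu(X,Y)=\min\{\delta(x,y): x\in X-Y,\ y\in Y-X\}.$$
They resolve ties by cardinality and then by identifiers, that is, by the lexicographic order of the *key*
$$\kappa(X,Y)=\big(|X|+|Y|,\ \min\{\mathrm{id}\,X,\mathrm{id}\,Y\},\ \max\{\mathrm{id}\,X,\mathrm{id}\,Y\}\big).$$
Each cluster $A$ receives a *level* $f(A)$.

**Algorithm of the 2-3 AHC (Chelcea et al. (2005)):**

1. **Initialization**: The clusters are the singletons, at level $0$.
2. **Selection**: Among the eligible pairs of least link, take the pair $\{X,Y\}$ of least key, named so that $Y$ is a block. Let $Z$ be the block containing $X$.
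3. **Merge**: Create $W=X\cup Y$, with $f(W)=\max\{f(X),f(Y),\mu(X,Y)\}$.
4. **Intermediate merge**: If $X\ne Z$, create $V=Z\cup W$, with $f(V)=\max\{f(Z),f(W),\mu(Z,W)\}$. If $X=Z$, write $V=W$.
5. **Refinement**: As long as one of $X,Y,W,Z$ has exactly one predecessor and has the same level as it, delete that cluster.
6. **Ending test**: Update the candidates and return to step 2, unless $V=E$.

An *iteration* is one execution of steps 2–6, and a *state* is the situation before or after an iteration. We call $\mu(Z,W)$ the *intermediate link*. It is the least value of $\delta$ on $(Z-X)\times Y$.

Two conventions are involved. First, we number the clusters in order of creation. The proofs only require distinct integer identifiers of size $O(n)$, fixed at creation. Secondly, our candidates are those of Fact 34 of Chelcea et al., taken after refinement. Their update step can also be read as discarding some of these candidates. The remark after Fact 3.3 covers that reading.

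A small example shows both obstacles of Section 1. Let $n=4$, let $\delta(1,y)=1$ for $y\ne1$, and let the other dissimilarities be $2$. Besides the singletons, the output consists of $\{1,2\}$ and $\{1,3\}$ at level $1$, and $E$ at level $2$. The cluster $\{1,4\}$ is absent only because of the rule for ties, and the minimum spanning tree has no edge of length $2$.

## 3 Proposition of a linear-memory algorithm

We first describe the candidates by two partitions of $E$ that can only become coarser. We then use these partitions to reformulate the selection.

### 3.1 Reformulating the update step

For $A\in\{Z,Y\}$, put $F^*(A)=\{A\}$ if $f(A)<f(V)$, and $F^*(A)=F(A)$ otherwise.

**Proposition 3.1** *In every state the blocks partition $E$, and every free successor has a lower level than its block. An iteration replaces the blocks $Z$ and $Y$ by $V=Z\cup Y$ and changes nothing in the other blocks. Moreover:*

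*(a) if $f(W)=f(V)$, then $F(V)=F^*(Z)\cup F^*(Y)$;*

*(b) if $f(W)<f(V)=f(Z)$, then $F(V)=(F(Z)-\{X\})\cup\{W\}$;*

*(c) if $f(W)<f(V)$ and $f(Z)<f(V)$, then $F(V)=\emptyset$.*

**Proof:** We use induction on the iterations. The blocks $Z$ and $Y$ are distinct because $X$ and $Y$ are noncomparable. All changes take place inside $V$, which is not deleted. This proves the assertions on blocks.

Suppose $X=Z$. Each of $Z,Y$ has the single predecessor $V$. It is deleted exactly when its level is $f(V)$, and its successors then become successors of $V$. Since $Z\cap Y=\emptyset$, we obtain (a).

Suppose $X\ne Z$. Before refinement, the clusters strictly containing $X$ are $Z,W,V$, and those strictly containing $Y$ are $W,V$. Whatever the order of deletions, $Z$ is deleted exactly when $f(Z)=f(V)$, $W$ exactly when $f(W)=f(V)$, and $Y$ exactly when $f(Y)=f(W)$. As $f(X)<f(Z)\le f(V)$, the cluster $X$ is deleted exactly when case (b) holds and $f(X)=f(W)$.

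*Case (a).* The cluster $W$ disappears and $X$ remains, so the argument given for $X=Z$ applies.

*Case (b).* The successors of $V$ are $W$ and the successors of $Z$ other than $X$. Since $X$ was free, $W$ is disjoint from all of those.

*Case (c).* The successors of $V$ are $Z$ and $W$, and they meet.

In each case the members of $F(V)$ have level less than $f(V)$, directly or by induction. □

There are thus $n-1$ iterations, and fewer than $3n$ clusters ever exist. The three formulas give the following fact.

**Fact 3.2** Every candidate after an iteration is $W$, $V$, or a candidate from before the iteration. The clusters $W=X\cup Y$ and $V=Z\cup Y$ have at least $|X|+|Y|$ elements. They meet two former blocks, so they differ from all earlier clusters.

An object $x$ lies in at most two candidates. Let $c(x)$ be the smallest one and $b(x)$ the block containing $x$. The classes of the relation $c(x)=c(x')$ are called *cells*, and the common value of $c$ is the *label* of the cell. Thus a free successor is a cell labelled by itself. What remains of a block $B$ outside its free successors, if nonempty, is a cell labelled $B$.

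**Fact 3.3** The sets $c(x)$ and $b(x)$ can only grow. An iteration creates one block and at most two cells. Each is a union of blocks, respectively cells, of the preceding state, called its *constituents*. The other cells keep their labels.

Indeed, in case (a), for each $A\in\{Z,Y\}$, either all cells in $A$ are united under the label $A$, or the cell labelled $A$, if any, passes into the cell labelled $V$. In case (b), $X$ and the cells in $Y$ are united under the label $W$, and the cell labelled $Z$, if any, receives the label $V$. In case (c), all cells in $V$ are united under the label $V$. We regard the result of each of these operations as a new cell, even if it has only one constituent.

*Remark.* In the stricter reading of the update, some members of $F(V)$ cease to be candidates: all of them after an intermediate merge, and those other than $Z,Y$ otherwise. One then removes them from $F(V)$ and puts their objects in the cell labelled $V$. Facts 3.2 and 3.3 remain true, and all the proofs below apply unchanged.

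### 3.2 Reformulating the selection step

An eligible pair consists of a block and a candidate lying in another block. The selected link is therefore the least dissimilarity between objects of distinct blocks, and it never decreases. We call *stage $t$* the sequence of iterations whose selected link is $t$.

Let $G_{<t}$ and $G_{\le t}$ be the graphs on $E$ whose edges are the pairs with $\delta<t$ and with $\delta\le t$. At the start of stage $t$, each block is connected in $G_{<t}$, and no edge of this graph joins two blocks. So the blocks are the components of $G_{<t}$. Likewise, at the end of the stage they are the components of $G_{\le t}$. The number $k$ of iterations of the stage is thus the number of edges of length $t$ in a minimum spanning tree. We number the states of the stage $0,\dots,k$. We write $u(x,y)$ for the least $t\ge0$ such that $x$ and $y$ are connected in $G_{\le t}$.

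A *rectangle* of a state of stage $t$ is a pair $R=(C,B)$, where $C$ is a cell and $B$ a block of that state, $C\cap B=\emptyset$, and both lie in the same component of $G_{\le t}$. Its *entries* are the ordered pairs $(x,y)\in C\times B$, and they all satisfy $u(x,y)=t$. The rectangle is *void* if no entry has $\delta(x,y)=t$. If $A$ is the label of $C$, the *pair* of $R$ is $\{A,B\}$ and its *rank* is
$$r(R)=(\kappa(A,B),\ \mathrm{id}\,A).$$
Ranks are ordered lexicographically. Distinct rectangles of one state have distinct ranks.

**Proposition 3.4** *In each state $j<k$ of stage $t$ there is a non-void rectangle, and the reference algorithm selects the pair of the non-void rectangle of least rank.*

**Proof:** The pair of a non-void rectangle is eligible and has link $t$. It remains to show that the selected pair $\{X,Y\}$ is of this form. Take $x\in X$ and $y\in Y$ with $\delta(x,y)=t$. The pair $\{c(x),Y\}$ is eligible and has link $t$, and $c(x)\subseteq X$. The cardinality rule forces $c(x)=X$. So the cell of $x$ and the block $Y$ form a non-void rectangle with pair $\{X,Y\}$. □

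**Fact 3.5** Every rectangle of state $j+1$ is, as a set of entries, a disjoint union of rectangles of state $j$ whose ranks are at most its own.

This follows from Fact 3.3: either the label and the block are both unchanged, or the sum of their sizes increases.

### 3.3 New algorithm using the history of the merges

For a cell or a block, let *first* and *last* denote the first and last states of the stage in which it exists, with $\mathrm{last}=\infty$ as long as it is current. For a rectangle $R=(C,B)$, put
$$\mathrm{first}(R)=\max\{\mathrm{first}(C),\mathrm{first}(B)\},\qquad \mathrm{last}(R)=\min\{\mathrm{last}(C),\mathrm{last}(B)\}.$$
If $\mathrm{first}(R)=j>0$, the *children* of $R$ are the rectangles of state $j-1$ contained in $R$. They are obtained by replacing each of $C,B$ that first appears in state $j$ by its constituents. Every child has $\mathrm{last}=j-1$.

The algorithm tests the rectangles in increasing order of rank. It stores nothing for individual rectangles. It only records the rank $\rho_j$ at which it leaves state $j$.

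**Procedure** TEST$(R)$**:**

1. If $\mathrm{last}(R)=j<\infty$ and $r(R)<\rho_j$, return *false*.
2. If $\mathrm{first}(R)=0$, read $\delta$ on all entries of $R$ and return whether the value $t$ occurs.
3. Otherwise call TEST on each child of $R$, and return whether some call returns *true*.

**Linear-memory 2-3 AHC algorithm:**

1. **Initialization**: Create the singletons and compute a minimum spanning tree. Carry out steps 2–5 for each distinct edge length $t$ of the tree, in increasing order.
2. **Start of a stage**: Obtain $k$ and the components of $G_{\le t}$ from the tree. Set $j=0$ and $\rho=-\infty$.
3. **Sweep**: Take the current rectangle $R$ of least rank greater than $\rho$, set $\rho=r(R)$, and call TEST$(R)$. Repeat until the answer is *true*.
4. **Merge**: Record $\rho_j=\rho$. Apply steps 3–5 of the reference algorithm to the pair of $R$, update the cells and blocks, and increase $j$ by one.
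5. **Ending test**: If $j<k$, return to step 3 without resetting $\rho$.

**Proposition 3.6** *The new algorithm performs the same iterations as the reference algorithm.*

**Proof:** Within a stage, we show by induction that the following hold each time the sweep takes a rectangle:

(i) every current rectangle of rank at most $\rho$ is void;

(ii) for each past state $j$, every rectangle of state $j$ of rank less than $\rho_j$ is void.

Both hold initially. By (ii), line 1 of TEST rejects only void rectangles. The children of a rectangle partition its entries, so TEST returns *true* exactly on non-void rectangles.

If the sweep receives *false*, then (i) holds for the new value of $\rho$. If it receives *true*, then by (i) $R$ is the non-void current rectangle of least rank. By Proposition 3.4 the correct pair is merged, and (ii) holds for the state being left.

Now let $R'$ be a rectangle of the new state with $r(R')\le\rho$. By Fact 3.5, it is a union of rectangles of the preceding state of rank at most $\rho$. None of them is $R$, because the cell and the block of $R$ now lie in one block. They therefore have rank less than $\rho$ and are void. So $R'$ is void, and (i) is restored. □

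## 4 Complexity analysis

### 4.1 Specifications

We use a random access machine in which a word holds an integer of $O(\log n)$ bits or a value of $\delta$. Such values are only copied and compared. Each can be read in constant time, from a read-only table or by evaluating a function. The input is not counted in the working memory.

Each created cluster is stored with its size, its level, a deletion flag, one of its objects, and pointers to the two disjoint clusters that form it: $X,Y$ for $W$, and $Z,Y$ for $V$. These $O(n)$ words describe the output. They allow any cluster to be listed in time proportional to its size.

The sets $F(B)$ are doubly linked lists. Each cluster points to the current cell that it labels, if any, and each cell keeps its label and its list of constituents. Once the pair and the intermediate link are known, Proposition 3.1 lets us carry out the iteration in constant time plus constant time per constituent. Fewer than $3n$ cells ever exist, and each is a constituent at most once. These updates therefore take $O(n)$ time and memory in total.

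### 4.2 Arbitrary dissimilarities

Consider a stage with $k$ iterations. Call a block *active* if it lies in a component of $G_{\le t}$ that is not a block of state $0$. There are at most $2k$ active blocks in any state, and at most $3k$ over the stage. The block of a rectangle is always active, so the stage has at most $9kn$ rectangles.

A call of TEST *opens* its rectangle if it passes line 1.

**Proposition 4.1** *During a stage, each rectangle is opened at most once and is the argument of at most two calls.*

**Proof:** A rectangle $R$ is a child of at most one rectangle, its *parent*: the rectangle of state $\mathrm{last}(R)+1$ that contains it. The sweep calls $R$ at most once, since $\rho$ increases strictly. There are three cases.

*The sweep calls $R$ and receives true.* The cell and the block of $R$ then fall into one block. So $R$ has no parent and is never called again.

*The sweep calls $R$ and receives false.* Every value $\rho_j$ recorded afterwards exceeds $r(R)$, including the one with $j=\mathrm{last}(R)$. A call from the parent comes after this value is recorded, and it stops at line 1.

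*The sweep never calls $R$.* Then $R$ is opened at most as often as its parent, and never if it has none.

Downward induction on $\mathrm{first}(R)$ shows that each rectangle is opened at most once. Hence each is called at most once by its parent and at most once by the sweep. □

The sweep must also produce the rectangles in order of rank. Storing them all could take quadratic memory, and a priority queue would bring back a logarithmic factor.

**Proposition 4.2** *Apart from the calls of TEST, the sweep of a stage with $k$ iterations can be performed in $O(kn)$ time and $O(n)$ memory.*

**Proof:** We proceed in rounds $\sigma=2,\dots,n$, where round $\sigma$ treats the ranks with first coordinate $\sigma$. Let $L_\sigma$ be the set of ordered pairs $(A,B)$ with $|A|+|B|=\sigma$ such that, at the start of the round, $A$ is a candidate and $B$ is an active block. Then $\sum_\sigma|L_\sigma|\le9kn$.

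A cluster created during the round has size at least $\sigma$, so it belongs to no pair of total size $\sigma$. By Fact 3.2, every rectangle needed in the round therefore has its label and block in $L_\sigma$. It suffices to run through $L_\sigma$ in order of rank, and to check for each pair whether it defines a rectangle at that moment. This check takes constant time if we keep $b(x)$ and the component of $x$ in arrays, at a cost of $O(n)$ per iteration.

We enumerate $L_\sigma$ without storing it. Let $\mathcal A_s$ and $\mathcal B_s$ be the lists of candidates and of active blocks of size $s$, each sorted by identifier. We also list the at most $2k$ sizes $s$ with $\mathcal B_s\ne\emptyset$. All these lists are built in $O(n)$ time at the start of the stage, and again after each round in which an iteration took place.

By inspecting $\mathcal B_s$ and $\mathcal A_{\sigma-s}$ for the listed sizes, we collect the set $U_\sigma$ of clusters occurring in $L_\sigma$ in time $O(k+|L_\sigma|)$. If it is nonempty, we sort it by identifier with a two-pass radix sort, in time $O(|U_\sigma|+\sqrt n)$. For each $D\in U_\sigma$ in this order, we run through $\mathcal A_{\sigma-|D|}$ if $D\in\mathcal B_{|D|}$, and through $\mathcal B_{\sigma-|D|}$ otherwise. For each $D'$ met with $\mathrm{id}\,D'>\mathrm{id}\,D$, we check $(D,D')$ and then $(D',D)$. This follows the order of rank and takes $O(|L_\sigma|)$ time.

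It remains to bound the terms $\sqrt n$. The sizes of the candidates of state $0$ add up to at most $2n$, so they take at most $2\sqrt n$ distinct values. The stage creates at most $2k$ further clusters, and the active blocks have at most $3k$ sizes. The number of rounds with $L_\sigma\neq\emptyset$ is thus at most
$$\min\{n,\ 3k(2\sqrt n+2k)\}\le12k\sqrt n,$$
as one sees by separating $k\le\sqrt n$ from $k>\sqrt n$. These terms contribute $O(kn)$ as well. □

**Theorem 4.3** *For every proper dissimilarity on $n$ objects whose values can be read in constant time, the output of the single-link 2-3 AHC of Section 2.2 is computed deterministically in $O(n^2)$ time and $O(n)$ working memory. The dissimilarity of each unordered pair is read at most four times. Every algorithm for this task needs $\Omega(n^2)$ reads in the worst case, even if $\delta$ is a metric and the algorithm is randomized with error probability at most $1/3$.*

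**Proof:** Correctness is Proposition 3.6. The algorithm of Prim (1957) finds the spanning tree in $O(n^2)$ time and $O(n)$ memory, reading each pair once.

At the start of a stage we spend $O(n)$ time to find the components, reset *first* and *last*, and list the objects of the current cells and blocks. By Propositions 4.1 and 4.2, the stage then takes $O(kn)$ time, apart from line 2 of TEST and the intermediate links. The numbers $k$ add up to $n-1$, which gives $O(n^2)$.

Line 2 is executed at most once for each rectangle of state $0$. These rectangles have disjoint sets of entries, and an entry $(x,y)$ can occur only in stage $u(x,y)$. Over the whole run, line 2 therefore reads each ordered pair at most once.

We compute an intermediate link by reading $(Z-X)\times Y$. The two objects of any such pair belong to one block afterwards, so each unordered pair is read at most once for this purpose. This proves the bounds on time and on reads.

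The memory holds the records of Section 4.1, the lists of Proposition 4.2, the values $\rho_j$, and a recursion stack of at most $k+1$ frames of constant size. This is $O(n)$ words.

The lower bound is the usual argument for hierarchies (cf. Müllner (2011)). Take the metric equal to $2$ on all pairs. Lowering any one value to $1$ gives another metric, and changes the least positive level of the output from $2$ to $1$. On the constant metric, the algorithm must therefore read each pair with probability at least $1/3$. □

### 4.3 Euclidean data

The lower bound does not apply when the objects are points given by their coordinates. We now work in the real RAM model, where distances are compared through their squares. We keep the records of Section 4.1, and obtain $c(x)$ and $b(x)$ in $O(\log n)$ time from union-find structures. Two tasks remain: the selections and the intermediate links.

An *arc* is an ordered pair $(x,y)$ of distinct objects, and its length is $\delta(x,y)$. A set $\Gamma$ of arcs is *sufficient* if, whenever $\delta(x,y)=u(x,y)=t>0$, it contains an arc $(x,y')$ of length $t$ with $u(y,y')<t$. Such $y$ and $y'$ lie in one block throughout stage $t$. So every non-void rectangle of that stage contains an arc of $\Gamma$ of length $t$.

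The next proof keeps outdated keys as lower bounds, as in Müllner (2011), and assigns each arc to one of its ends, as in Dhulipala et al. (2021). The cardinality rule is what limits the number of corrections.

**Proposition 4.4** *Given a sufficient set of $O(n)$ arcs, all selections can be made in $O(n\log^2n)$ total time and $O(n)$ memory.*

**Proof:** We treat the arc lengths $t$ in increasing order. An arc of length $t$ is *live* if its ends lie in distinct blocks. By sufficiency and Proposition 3.4, once the earlier stages are finished, an iteration with link $t$ remains exactly when there is a live arc. The selected pair is then $\{c(x),b(y)\}$, for a live arc $(x,y)$ that minimizes its *true key* $\kappa(c(x),b(y))$.

The two *sides* of $(x,y)$ are the cell of $x$, with label $c(x)$, and the block of $y$, with label $b(y)$. Every cell and every block has a meldable heap. To *file* a live arc, we choose as its *owner* a side whose label has the larger size. We insert the arc in the heap of the owner, together with the present label $D$ of the other side. Heaps are ordered by $(|D|,\mathrm{id}\,D)$. A new cell or block receives the meld of the heaps of its constituents.

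The *estimate* of a filed arc is $\kappa(A,D)$, where $A$ is the current label of its owner and $D$ is the stored label. By Fact 3.3, the estimate never decreases and is at most the true key. For fixed $A$, the order of the heap is the order of the estimates. A global priority queue holds the least estimate of each nonempty heap.

We file the live arcs of length $t$. Then, until none is left, we extract an arc of least estimate and proceed as follows.

- If it is no longer live, we discard it.
- Otherwise, if its stored label is out of date, we *refile* it.
- Otherwise its estimate equals its true key, which is thus least among the live arcs. We perform the iteration for its pair and discard it.

The extracted estimates are nondecreasing. Each filing, extraction or meld takes $O(\log n)$ time, and there are $O(n)$ melds in the whole run. It remains to show that an arc $(x,y)$ is refiled $O(\log n)$ times.

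Let $\sigma_1\le\sigma_2\le\dots$ be the first coordinates of the estimates with which it is extracted for refiling. They lie between $2$ and $n$. Fix $j$ such that $\sigma_{j+3}$ exists, and call a cluster *recent* if it is created in this stage after refiling $j$. By Fact 3.2, a recent cluster has size at least $\sigma_j$.

Each refiling witnesses a change, since the previous filing, in the label of the side that is not the owner. After refiling $j$, a change of $b(y)$ always gives a recent label. At most one change of $c(x)$ gives a label that is not recent, by Fact 3.2 and because $x$ lay in at most two candidates at refiling $j$. Hence for some $l\in\{j+1,j+2\}$, the side that was not the owner has a label of size at least $\sigma_j$ at refiling $l$. The owner chosen at refiling $l-1$ has a label of size at least $\sigma_{l-1}/2\ge\sigma_j/2$. Therefore
$$\sigma_{j+3}\ge\sigma_{l+1}\ge\tfrac32\sigma_j,$$
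and there are $O(\log n)$ refilings. □

For the intermediate links we use a *coloured search structure* on a fixed set $S$ of coloured points. Given a point $q$, it returns a nearest point of $S$. Given also a colour, it returns a nearest point among those of the other colours, or reports that there is none.

**Proposition 4.5** *Let $\varphi\ge\log n$. Suppose that, for $s\le n$ points, a coloured search structure can be built in $O(s\varphi)$ time and queried in $O(\varphi)$ time. Then all intermediate links can be computed in $O(n\varphi\log n)$ total time. The memory is $O(n)$ if these structures need linear memory.*

**Proof:** Following Bentley and Saxe (1980), we divide each block into *buckets* whose sizes are distinct powers of two. When two blocks are united, we repeatedly replace two buckets of equal size by their union. A new bucket is coloured by the cells of the new state, and its search structure is built. Each point enters $O(\log n)$ buckets, so these constructions take $O(n\varphi\log n)$ time.

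The colours never need to be updated. Indeed, let $B$ be a block of some state. We claim that every candidate of that or a later state meets $B$ in $\emptyset$, in $B$, or in a member of $F(B)$ as it was in that state. This is clear for the state itself. By Fact 3.2, we need only check the clusters $V$ and $W=X\cup Y$ of each later iteration. The blocks $V$ and $Y$ each contain $B$ or are disjoint from it. Hence $W\cap B$ is $B$ or $X\cap B$, and the claim follows by induction. A candidate thus meets a bucket $S$ in $\emptyset$, in $S$, or in exactly one colour class.

Consider an intermediate merge. We can find the distance from a point $q$ to $S-X$ in $O(\varphi)$ time, as follows. We find a nearest point $p\in S$ and test whether $p\in X$, that is, whether $c(p)=X$. If not, $p$ gives the answer. If so, we ask for a nearest point $p'$ whose colour differs from that of $p$. If $p'$ exists and is not in $X$, it gives the answer. Otherwise $S\subseteq X$.

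Let $P$ be the smaller of the blocks $Z,Y$, let $Q$ be the other, and put $a=|P|$. The intermediate link is the distance between $P-X$ and $Q-X$. The buckets of $Q$ of size at most $a$ contain fewer than $2a$ points in all, and we build a temporary structure on those outside $X$. There are at most $1+\log_2(|Q|/a)$ other buckets. We query all these structures with each point of $P-X$.

Since $|V|\ge2a$, this takes $O(a\varphi\log_2(|V|/a))$ time. Charge $O(\varphi\log_2(|V|/|P|))$ to each point of $P$. The block of such a point grows from $P$ to $V$, so the logarithms charged to one point add up to at most $\log_2n$. □

We use three published results.

**(G1)** The Voronoi diagram of $s$ points in the plane, and a structure answering nearest neighbour queries in $O(\log s)$ time, can be built in $O(s\log s)$ time and $O(s)$ memory (Shamos and Hoey (1975), Kirkpatrick (1983)). The *Delaunay graph*, which joins two points when their Voronoi regions share an edge, has at most $3s$ edges.

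**(G2)** Fix $d\ge3$ and $\varepsilon>0$, and let $h=\lceil d/2\rceil$. For $s\le M\le s^h$, a set of $s$ points of $\mathbf R^d$ can be preprocessed in $O(M^{1+\varepsilon})$ time so that a nearest neighbour query takes $O(sM^{-1/h}\log^{O(1)}s)$ time (Agarwal and Matoušek (1993)).

**(G3)** For $n$ points of $\mathbf R^d$, a range tree provides, in $O(n\log^dn)$ time, canonical subsets of total size $O(n\log^dn)$. The points in any axis-parallel box, possibly unbounded, are obtained in $O(\log^dn)$ time as a union of $O(\log^dn)$ of these subsets (see de Berg et al. (2008), Chapter 5).

**Theorem 4.6** *Let $E$ consist of $n$ distinct points of $\mathbf R^d$, with the Euclidean distance. In the real RAM model, the output of the single-link 2-3 AHC of Section 2.2 can be computed*

*(a) in $O(n\log^2n)$ time and $O(n)$ memory if $d=2$;*

*(b) in $O(n^{2-2/(\lceil d/2\rceil+1)+\varepsilon})$ time for every fixed $d\ge3$ and $\varepsilon>0$.*

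**Proof:** In each case we supply the arcs for Proposition 4.4 and the structure for Proposition 4.5.

*Case (a).* Suppose $\delta(x,y)=u(x,y)>0$. The closed disc with diameter $xy$ contains no third point, since such a point would be at distance less than $\delta(x,y)$ from both $x$ and $y$. Hence $xy$ is a Delaunay edge. The Delaunay edges, taken in both directions, thus form a sufficient set of $O(n)$ arcs.

For coloured search we use the Delaunay neighbours of each colour class, an idea from the nearest foreign neighbour problem (Aggarwal et al. (1992)). For a colour $\gamma$, let $N_\gamma$ be the set of points of other colours that are adjacent, in the Delaunay graph of $S$, to a point of colour $\gamma$. Then $\sum_\gamma|N_\gamma|\le6|S|$. We apply (G1) to $S$ and to every $N_\gamma$.

Given $q$ and an excluded colour $\gamma$, we find a nearest point $p$ of $S$. If its colour is not $\gamma$, we return it. Otherwise we search $N_\gamma$. To justify this, let $p'$ be nearest to $q$ among the points not of colour $\gamma$, if there are any.

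- If $p'$ is farther from $q$ than $p$, then $q$ lies outside the Voronoi region of $p'$. This region is the intersection of the half-planes defined by the Delaunay neighbours of $p'$, so one of them is strictly closer to $q$. That neighbour has colour $\gamma$, and $p'\in N_\gamma$.
- Otherwise $p$ and $p'$ are both nearest to $q$. The nearest points lie on a circle with empty interior, and consecutive ones are Delaunay neighbours. Colour $\gamma$ and another colour both occur among them, so one of them belongs to $N_\gamma$.

Proposition 4.5 therefore applies with $\varphi=\log n$ and linear memory, which proves (a).

*Case (b).* Put $\theta=1-2/(h+1)$. With $M=s^{2h/(h+1)}$, (G2) gives preprocessing time $O(s^{1+\theta+\varepsilon})$ and query time $O(s^{\theta+\varepsilon})$. Here and below we rescale $\varepsilon$ to absorb logarithmic factors.

For coloured search, we place the colours at the leaves of a balanced binary tree and apply (G2) to the points below each node. The complement of one colour class is a union of $O(\log n)$ such sets. So we may take $\varphi=n^{\theta+\varepsilon}$.

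For the arcs we use the cones of Yao (1982). Cover $\mathbf R^d$ by a constant number of simplicial cones with apex $0$, in each of which any two nonzero vectors make an angle less than $\pi/3$. For each $x\in E$ and each cone $K$, put in $\Gamma$ an arc from $x$ to a nearest point of $(E-\{x\})\cap(x+K)$, if this set is nonempty.

In coordinates along the generators of $K$, the set $(x+K)-\{x\}$ is a union of $d$ orthants, each defined with one strict inequality. Applying (G2) to the canonical subsets of (G3), we obtain these $O(n)$ arcs in $O(n^{1+\theta+\varepsilon})$ time.

To see that $\Gamma$ is sufficient, let $\delta(x,y)=u(x,y)=t>0$. Let $(x,y')$ be the arc chosen for a cone containing $y-x$, and let $a\le t$ be its length. The law of cosines gives
$$\delta(y,y')^2<t^2+a^2-at\le t^2,$$
so $u(y,y')<t$. If $a<t$, the path through $y'$ would give $u(x,y)<t$. Hence $a=t$, as required. The total time is $O(n^{1+\theta+\varepsilon})$, which proves (b). □

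The exponent in (b) is that of the minimum spanning tree algorithm of Agarwal et al. (1991). For $d=3$ and $d=4$ the bound is $O(n^{4/3+\varepsilon})$.

## 5 Conclusions and future work

For the extended single link, we have obtained three improvements on the complexity of the 2-3 AHC, none of which changes its output: (1) optimal $O(n^2)$ time with $O(n)$ working memory for arbitrary proper dissimilarities, (2) $O(n\log^2n)$ time with $O(n)$ memory in the Euclidean plane, and (3) subquadratic time in every Euclidean space of fixed dimension. These are worst-case bounds, and we report no experiments.

Three questions remain open. (1) Our proofs rely on the link being a minimum, and they do not cover the complete or average links. (2) We do not know whether $O(n\log n)$ time can be reached in the plane. (3) Cheng et al. (2026) compute the classical single link in $\mathbf R^3$ in near-linear expected time. A similar bound for the 2-3 AHC would also have to account for the intermediate links.
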